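\documentclass[fleqn,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cI}{\mathcal I}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cL}{\mathcal L}
\newcommand{\R}{\mathbb R}
\newcommand{\strain}{\underline{\bm\varepsilon}}
\newcommand{\dd}{\,{\rm d}}
\DeclareMathOperator{\re}{Re}

\title{Sharp Error Bounds for Physics-Informed Neural Networks Approximating Dynamic PDEs of Second Order in Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how large the energy error of a physics-informed neural network (PINN) can be, given its training loss and the number of quadrature points. We treat the periodic wave equation, the Sine-Gordon equation and the linear elastodynamic equation in dimension $d\ge2$, with the residuals of Qian, Zhang, Huang and Dong. If the error is bounded in $C^k$, $k\ge3$, then its squared energy norm is at most a constant times
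\[
\cI_T^2+\cB_T^{\,p}+M_{int}^{-\frac{2(k-2)}{d+1}}+M_{tb}^{-\frac{2(k-1)}{d}}+M_{sb}^{-\frac{p(k-1)}{d}}.
\]
Here $\cI_T$ is the discrete $L^2$ norm of the interior and initial residuals, $\cB_T$ is that of the boundary residuals, and $M_{int},M_{tb},M_{sb}$ count the interior, initial and boundary points. The exponent is $p=2-\frac1{2k-1}$ for the periodic problem and $p=2-\frac1k$ for the other two. None of the five terms can be improved. For the linear equations on a cube (over a short time interval in the elastic case), their sum is the exact order of the worst error among $\tanh$ networks with two hidden layers. The extremal errors for the two boundary terms are glancing, evanescent and Rayleigh waves. We also find the smallest boundary penalty coefficient with which an ordinary least-squares loss retains these rates.
\end{abstract}

\noindent Keywords: {\em physics informed neural network; error estimate; lower bound; wave equation; elastodynamics; optimal recovery}

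\section{Introduction}\label{sec:intro}

Neural networks are widely used as trial functions for partial differential equations (PDE). A physics-informed neural network (PINN) \cite{RPK} is trained by making the residuals of the equation and of its side conditions small at finitely many points. An error analysis has to convert the value of this training loss, and the number of points, into a bound on the distance to the solution.

Mishra and Molinaro \cite{MM} do this by combining a stability estimate for the PDE with a quadrature estimate. De Ryck et al.\ \cite{DJM} treat the Navier--Stokes equations in this way, using the approximation theory for $\tanh$ networks of \cite{DLM}. The constants in such bounds contain derivatives of the trained network, and without some control of the network a PINN can overfit \cite{DBB}. For linear problems, including a hyperbolic one, Zeinhofer et al.\ \cite{ZMM} obtain stability constants that do not depend on the network. With $L^2$ penalties on the side conditions, their estimates hold in weakened norms. Mukherjee et al.\ \cite{MFDL} convert residual bounds into solution bounds for several classes of equations. For elliptic problems, Bonito et al.\ \cite{BDPS} identify the optimal rates of recovery from point values and design losses that attain them, and Ling et al.\ \cite{LMS} prove convergence by means of sampling and inverse inequalities.

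Energy estimates for PINNs of second order in time were given by Qian, Zhang, Huang and Dong \cite{QZHD}. In the notation of the abstract, their main bound for the Sine-Gordon and elastodynamic equations is
\begin{equation}\label{eq:old}
\cE^2=O\Big(\cI_T^2+\cB_T+M_{int}^{-\frac2{d+1}}+M_{tb}^{-\frac2d}+M_{sb}^{-\frac1d}\Big).
\end{equation}
Here $\cE$ is the error in the field, its time derivative and its gradient (or strain). The constant depends on the $C^4$ norm of the field and the $C^3$ norm of the velocity, for both the network and the solution. Related estimates have since been derived for other architectures \cite{QZD}, for semilinear waves \cite{LBK} and for a heat--wave system \cite{GRV}. The first power of the boundary residual still appears in \cite{GRV}. To our knowledge the correct exponents in \eqref{eq:old} have not been determined.

In this paper we determine them. We keep the equations, the residuals and the error norm of \cite{QZHD}, and prove the following.
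\begin{itemize}
\item Under a $C^k$ bound, the boundary residual enters with the power $p=2-\frac1k$ for the Sine-Gordon and elastodynamic equations on any Lipschitz domain. For the periodic wave equation the power is $p=2-\frac1{2k-1}$. The estimates are uniform in time.
\item The error is bounded by the training loss and the three quadrature terms displayed in the abstract. The nonlinearity need only be Lipschitz, and the points need not lie on a grid.
\item Matching lower bounds hold for $\tanh$ networks with two hidden layers (Theorem~\ref{thm:lower}). The quadrature terms are attained by networks whose training loss is exactly zero.
\end{itemize}
The regularity assumed in \cite{QZHD} corresponds to $k=4$, where the exponents compare as follows.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{ll|cccc}
 & & $\cB_T$ & $1/M_{int}$ & $1/M_{tb}$ & $1/M_{sb}$\\ \hline
Sine-Gordon, elastodynamics & \cite[Theorems 4.4, 5.5]{QZHD} & $1$ & $2/(d+1)$ & $2/d$ & $1/d$\\
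 & this paper & $7/4$ & $4/(d+1)$ & $6/d$ & $21/(4d)$\\ \hline
periodic wave & \cite[Theorem 3.6]{QZHD} & $(2)$ & $2/(d+1)$ & $2/d$ & $2/d$\\
 & this paper & $13/7$ & $4/(d+1)$ & $6/d$ & $39/(7d)$
\end{tabular}
\end{center}
The exponent in parentheses is not valid for $d\ge2$; see Remark~\ref{rem:flaw}.

The analysis also bears on the form of the loss. The unsquared boundary term of \cite{QZHD} can be replaced by a squared one, provided that its coefficient grows at a definite rate as boundary points are added. We find the minimal rate. For elastodynamics we show moreover that no method using the same data values has a worst-case error of smaller order than a norm-constrained PINN.

Several tools are borrowed. The energy argument is that of \cite{MM,QZHD}, and the multiplier in Lemma~\ref{lem:normal} is Rellich's, as used for waves in \cite{LLT}. The quarter derivative in Lemma~\ref{lem:velocity} corresponds to the known trace regularity at a flat boundary \cite{Tat}. The role of glancing and surface waves, and their Laplace--Fourier analysis, are classical \cite{Ray,KOP}. Lemma~\ref{lem:sample} is an elementary sampling inequality of the kind studied in \cite{NWW}, and the optimal recovery viewpoint follows \cite{BDPS}.

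Section~\ref{sec:pinn} fixes the setting. Sections~\ref{sec:wave}, \ref{sec:sg} and \ref{sec:el} contain the upper bounds for the three equations. Section~\ref{sec:ex} constructs the extremal examples, and Section~\ref{sec:end} concludes. The appendix (Section~\ref{sec:app}) holds the auxiliary lemmas and the proofs for Sections~\ref{sec:sg} and \ref{sec:el}.

\section{Physics-Informed Neural Networks for Approximating PDEs}\label{sec:pinn}

\subsection{Generic PDE of Second Order in Time}

Let $D\subset\R^d$, $d\ge2$, be a bounded Lipschitz domain with outer normal $\bm n$. Put $\Omega=D\times(0,T)$ and $\Omega_*=\partial D\times(0,T)$. Apart from their boundary conditions, our three problems have the form
\begin{equation}\label{eq:generic}
u_t-v=0,\qquad \rho v_t-\nabla\cdot\sigma(u)+\mathcal G(u)=f,\qquad u(\cdot,0)=\psi_1,\qquad v(\cdot,0)=\psi_2,
\end{equation}
with a constant $\rho>0$ and a globally Lipschitz function $\mathcal G$. There are two cases.
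\begin{itemize}
\item The field $u$ is scalar and $\sigma(u)=a^2\nabla u$ with $a>0$. We then write $\mathsf Du=\nabla u$.
\item The field $u$ has values in $\R^d$ and $\sigma(u)=2\mu\strain(u)+\lambda(\nabla\cdot u)I$, where $\strain(u)=\frac12(\nabla u+\nabla u^T)$, $\mu>0$ and $\lambda\ge0$. We then write $\mathsf Du=(\strain(u),\nabla\cdot u)$.
\end{itemize}
In both cases $|\sigma(u)|^2$, $\sigma(u):\nabla u$ and $|\mathsf Du|^2$ are comparable.

Throughout, $k\ge2$ is an integer and the exact solution satisfies $u\in C^k(\overline\Omega)$. Constants $C$, and those implied by $\lesssim$ and $\asymp$, may depend on the geometry, on $T$ and $k$, on the coefficients, on the Lipschitz constant of $\mathcal G$, and on the number $c_0$ in Section~\ref{sec:quad}. They do not depend on the solution, the network or the number of points.

\subsection{Neural Network Representation}

Let $\mathcal N$ be the set of maps
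\[
(u_\theta,v_\theta)=A_3\circ\tanh\circ A_2\circ\tanh\circ A_1
\]
of $(x,t)$, with affine maps $A_i$ and hidden layers of arbitrary widths. This set is a vector space. We write
\[
\hat u=u_\theta-u,\qquad \hat v=v_\theta-v,\qquad K=K(\theta)=\|\hat u\|_{C^k(\overline\Omega)}+\|\hat v\|_{C^{k-1}(\overline\Omega)}.
\]
The network's contribution to $K$ can be bounded in terms of its widths and weights \cite{DJM}. Our upper bounds use only that $(u_\theta,v_\theta)\in C^k(\overline\Omega)\times C^{k-1}(\overline\Omega)$, so they apply to any smooth architecture.

\subsection{Residuals and Errors}

As in \cite{QZHD}, the interior and initial residuals are
\begin{align*}
R_{int1}&=u_{\theta t}-v_\theta, & R_{int2}&=\rho v_{\theta t}-\nabla\cdot\sigma(u_\theta)+\mathcal G(u_\theta)-f,\\
R_{tb1}&=u_\theta(\cdot,0)-\psi_1, & R_{tb2}&=v_\theta(\cdot,0)-\psi_2.
\end{align*}
Their part of the generalization error is
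\[
\cI_G^2=\int_\Omega\big(|R_{int1}|^2+|\mathsf DR_{int1}|^2+|R_{int2}|^2\big)+\int_D\big(|R_{tb1}|^2+|\mathsf DR_{tb1}|^2+|R_{tb2}|^2\big).
\]
Let $\cI_0^2$ be the same expression without $R_{int2}$. Let $\cB_G$ be the $L^2$ norm of the boundary residuals, which are specified for each equation below. The error at time $t$ and the total error are
\[
E(t)=\int_D\big(|\hat u|^2+\sigma(\hat u):\nabla\hat u+\rho|\hat v|^2\big)\dd x,\qquad \cE(\theta)^2=\int_0^TE(t)\dd t.
\]
We prove the upper bounds for $\max_{[0,T]}E$ and the lower bounds for $\cE^2$. Each therefore holds for both quantities.

\subsection{Numerical Quadrature Rules}\label{sec:quad}

A \emph{patch} is the image of a closed unit cube under a $C^k$ embedding. Whenever quadrature is used, we assume that $D$ and each boundary portion carrying a residual are, up to null sets, finite disjoint unions of patches. Cubes and polyhedra are of this kind. Products with $[0,T]$ give patches in space-time. Dividing an $n$-dimensional reference cube into $N^n$ equal cubes divides its patch into \emph{cells} of size $h=1/N$.

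We allow any rule $\mathcal Q$ with nonnegative weights whose points can be assigned to cells containing them, in such a way that each cell receives total weight at least $c_0h^n$. Here $c_0>0$ is fixed. The midpoint rule with $M$ points qualifies, with $h\asymp M^{-1/n}$. By Chernoff's bound, so do $M$ independent uniform points with equal weights, with $h\asymp(\ln M/M)^{1/n}$ and probability at least $1-1/M$.

Let $\cI_T$ and $\cB_T$ be obtained from $\cI_G$ and $\cB_G$ by such rules, with cell sizes $h_{int}$ in $\Omega$, $h_{tb}$ in $D$ and $h_{sb}$ on $\Omega_*$. Set
\begin{equation}\label{eq:Rp}
\cR_p=h_{int}^{2(k-2)}+h_{tb}^{2(k-1)}+h_{sb}^{p(k-1)}.
\end{equation}
For the midpoint rule,
\[
\cR_p\asymp M_{int}^{-\frac{2(k-2)}{d+1}}+M_{tb}^{-\frac{2(k-1)}{d}}+M_{sb}^{-\frac{p(k-1)}{d}}.
\]

An upper bound does not require $\mathcal Q(|R|^2)$ to approximate $\int|R|^2$. It is enough that, by Lemma~\ref{lem:sample},
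\begin{equation}\label{eq:sample}
\|R\|_{L^2}^2\lesssim\mathcal Q(|R|^2)+h^{2m}\|R\|_{C^m}^2\qquad(1\le m\le k),
\end{equation}
where the $C^m$ norm is taken patch by patch. Let $k\ge3$. The initial and boundary quantities in the loss are $O(K)$ in $C^{k-1}$, and $R_{int1}$ and $\mathsf DR_{int1}$ are $O(K)$ in $C^{k-2}$. Hence
\begin{equation}\label{eq:GT}
\cI_0^2\lesssim\cI_T^2+K^2\big(h_{int}^{2(k-2)}+h_{tb}^{2(k-1)}\big),\qquad \cB_G\lesssim\cB_T+Kh_{sb}^{k-1}.
\end{equation}
If $\mathcal G=0$, then $R_{int2}$ is also $O(K)$ in $C^{k-2}$, and \eqref{eq:GT} holds with $\cI_G$ in place of $\cI_0$.

\section{Physics-Informed Neural Networks for Approximating the Wave Equation}\label{sec:wave}

\subsection{Wave Equation}

Let $D=(0,1)^d$. Let $F_j$ be the face $x_j=0$, and $\Sigma_j=F_j\times(0,T)$. For $x\in F_j$ define the jump and the mean
\[
[w]_j(x)=w(x)-w(x+e_j),\qquad \{w\}_j(x)=\tfrac12\big(w(x)+w(x+e_j)\big).
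\]
The periodic problem is
\begin{equation}\label{eq:wave}
u_t-v=0,\qquad v_t-\Delta u=f,\qquad [u]_j=0,\quad[\nabla u]_j=0\quad(1\le j\le d),
\end{equation}
with the initial conditions of \eqref{eq:generic}.

\subsection{Physics-Informed Neural Networks}

The boundary residuals are $[v_\theta]_j=[\hat v]_j$ and $[\nabla u_\theta]_j=[\nabla\hat u]_j$. Thus
\[
\cB_G^2=\sum_{j=1}^d\int_{\Sigma_j}\big(|[\hat v]_j|^2+|[\nabla\hat u]_j|^2\big).
\]
The training loss of \cite{QZHD} is $\cI_T^2+\cB_T^2$.

\subsection{Error Analysis}

With $q=\nabla\hat u$, the error satisfies
\begin{equation}\label{eq:sys}
\hat v_t-\nabla\cdot q=R_{int2},\qquad q_t-\nabla\hat v=\nabla R_{int1}.
\end{equation}
Consequently
\begin{equation}\label{eq:energy}
\frac12\frac{\rm d}{{\rm d}t}\int_D(\hat v^2+|q|^2)=\int_D(R_{int2}\hat v+\nabla R_{int1}\cdot q)-\sum_j\int_{F_j}\big([\hat v]_j\{q_j\}_j+\{\hat v\}_j[q_j]_j\big).
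\end{equation}
The jumps are in the loss. We estimate the two means in turn, and write $Y=\max_{[0,T]}\int_D(\hat v^2+|q|^2)$.

\subsubsection{Bounds on the Boundary Traces}

\begin{Lemma}\label{lem:velocity}
For $0<\alpha\le1$,
\[
\|\hat v\|_{L^2(\Omega_*)}\lesssim\alpha^{-1/4}\cI_G+\alpha^{-1/2}\cB_G+\alpha^{k-1}K.
\]
\end{Lemma}

\begin{proof}
\emph{Step 1: transformation.} For $\xi\in2\pi\mathbb Z^d$, let $v_\xi(t)$ and $q_\xi(t)$ be the Fourier coefficients of $\hat v$ and $q$ on $D$. Let $\xi^{(j)}$ be $\xi$ with its $j$th entry removed. Integration by parts gives $(\partial_jw)_\xi=i\xi_jw_\xi-([w]_j)_{\xi^{(j)}}$. So \eqref{eq:sys} becomes
\[
v_\xi'=i\xi\cdot q_\xi+f_\xi,\qquad q_\xi'=i\xi v_\xi+g_\xi,
\]
where
\[
f_\xi=(R_{int2})_\xi-\sum_j([q_j]_j)_{\xi^{(j)}},\qquad g_\xi=(\nabla R_{int1})_\xi-\sum_j([\hat v]_j)_{\xi^{(j)}}e_j.
\]
Extend $f_\xi$ and $g_\xi$ by zero for $t>T$, and continue $v_\xi,q_\xi$ as solutions. They are bounded uniformly in $\xi$ and $t$, since the system is skew-Hermitian. Their Laplace transforms at $s=1+i\tau$ satisfy
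\[
(s^2+|\xi|^2)\tilde v_\xi=s\big(v_\xi(0)+\tilde f_\xi\big)+i\xi\cdot\big(q_\xi(0)+\tilde g_\xi\big).
\]
Factoring $s^2+|\xi|^2=(s+i|\xi|)(s-i|\xi|)$ shows that
\begin{equation}\label{eq:symbol}
\big|s^2+|\xi|^2\big|\asymp\big(1+|\tau|+|\xi|\big)\big(1+\big||\xi|-|\tau|\big|\big).
\end{equation}
Put $G=(1+||\xi|-|\tau||)^{-1}$. We obtain
\begin{equation}\label{eq:vtilde}
|\tilde v_\xi|\lesssim G\,Z,\qquad Z=a(\xi)+b(\tau,\xi)+\sum_jc_j(\tau,\xi^{(j)}),
\end{equation}
where $a,b,c_j\ge0$ come from the initial, interior and boundary residuals. By Plancherel's theorem,
\begin{equation}\label{eq:abc}
\sum_\xi a^2+\int_\R\sum_\xi b^2\dd\tau\lesssim\cI_G^2,\qquad\int_\R\sum_{\xi^{(j)}}c_j^2\dd\tau\lesssim\cB_G^2.
\end{equation}

\emph{Step 2: a lattice sum.} Put $W=(1+\alpha|\xi|)^{-1}$. We claim that, uniformly in $j$, $\tau$ and $\xi^{(j)}$,
\begin{equation}\label{eq:count}
\sum_{\xi_j}W\,G^{3/4}\lesssim\alpha^{-1/2}.
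\end{equation}
For integers $l,n\ge0$ consider the $\xi_j$ with $2^l\le1/W<2^{l+1}$ and $2^n\le1/G<2^{n+1}$. For these, $|\xi|$ is at most $2^{l+1}/\alpha$ and lies in an interval of length $2^{n+2}$. Hence $\xi_j^2$ lies in an interval of length $C2^{l+n}/\alpha$, and there are at most $C(2^{l+n}/\alpha)^{1/2}$ such $\xi_j$. Summing $2^{-l-3n/4}(2^{l+n}/\alpha)^{1/2}$ over $l$ and $n$ proves \eqref{eq:count}.

\emph{Step 3: the trace of a mollification.} Let $\Phi\in C_c^\infty(\R^d)$. Extend $\hat v$ periodically from $D$, and set
\[
v^\alpha(x,t)=\int\Phi(z)\hat v(x+\alpha z,t)\dd z.
\]
This function is smooth and periodic in $x$. Its coefficients are $v_\xi$ times a rapidly decreasing multiplier that is $O(W^2)$. Plancherel's theorem, the Cauchy--Schwarz inequality and \eqref{eq:count} give, for each $i$,
\[
\|v^\alpha\|_{L^2(\Sigma_i)}^2\lesssim\int_\R\sum_{\xi^{(i)}}\Big(\sum_{\xi_i}W^2GZ\Big)^2\dd\tau\lesssim\alpha^{-1/2}\int_\R\sum_\xi W^3G^{5/4}Z^2\dd\tau.
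\]
For the term $a$ we use $\int G^{5/4}\dd\tau\le C$. For $b$ we use $W,G\le1$. For $c_j$ we sum first over $\xi_j$ and apply \eqref{eq:count} again. By \eqref{eq:abc},
\begin{equation}\label{eq:moll}
\|v^\alpha\|_{L^2(\Omega_*)}^2\lesssim\alpha^{-1/2}\cI_G^2+\alpha^{-1}\cB_G^2.
\end{equation}

\emph{Step 4: removal of the mollification.} Choose $\Phi$ supported in $(0,\frac12)^d$, with integral one and vanishing moments of orders $1,\dots,k-1$. If $x\in[0,\frac12]^d$, then $x+\alpha z\in D$ on the support of $\Phi$. Taylor's formula gives $|\hat v-v^\alpha|\lesssim\alpha^{k-1}K$ on this closed subcube, where $\hat v$ has its boundary values from inside $D$. Reflections of $\Phi$ do the same on the other $2^d-1$ subcubes. Applying \eqref{eq:moll} to these $2^d$ kernels proves the lemma.
\end{proof}

\begin{Lemma}\label{lem:normal}
For $0<\alpha\le1$ and $1\le j\le d$,
\[
\|\{q_j\}_j\|_{L^2(\Sigma_j)}\lesssim Y^{1/2}+\cI_G+\alpha^{-1/2}\cB_G+\alpha^{k-1}K.
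\]
\end{Lemma}

\begin{proof}
Let $U,V,S_1,S_2$ be the odd parts of $\hat u,\hat v,R_{int1},R_{int2}$ under $x_j\mapsto1-x_j$. Put $Q=\nabla U$ and $X=x_j-\frac12$. Then $(V,Q)$ solves \eqref{eq:sys} with right sides $S_2$ and $\nabla S_1$. Since $Q_j\nabla\cdot Q=\nabla\cdot(Q_jQ)-\frac12\partial_j|Q|^2$, integration by parts yields
\begin{align*}
\frac{\rm d}{{\rm d}t}\int_DXQ_jV={}&\frac12\int_{F_j}\Big(V^2+Q_j^2-\sum_{i\ne j}Q_i^2\Big)-\sum_{i\ne j}\int_{F_i}X[Q_jQ_i]_i\\
&-\int_D\Big(\frac{V^2-|Q|^2}2+Q_j^2\Big)+\int_DX(V\partial_jS_1+Q_jS_2).
\end{align*}
On $F_j$ we have $Q_j=\{q_j\}_j$ and $Q_i=\frac12[q_i]_j$ for $i\ne j$. The time integrals of the terms on $F_i$ are at most $C\cB_G\|q\|_{L^2(\Omega_*)}$ in absolute value. Integrating over $(0,T)$, we get
\[
\|\{q_j\}_j\|_{L^2(\Sigma_j)}^2\lesssim Y+\cI_G^2+\cB_G^2+\cB_G\|q\|_{L^2(\Omega_*)}.
\]
By Lemma~\ref{lem:trace}, $\|q\|_{L^2(\Omega_*)}\lesssim\alpha^{-1/2}Y^{1/2}+\alpha^{k-1}K$. Young's inequality finishes the proof.
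\end{proof}

\subsubsection{Bounds on the Total Approximation Error}

\begin{Theorem}\label{thm:waveG}
Let $k\ge2$ and $p=2-\frac1{2k-1}$. For the wave equation \eqref{eq:wave},
\[
\max_{[0,T]}E\le C\big(\cI_G^2+K^{2-p}\cB_G^{\,p}\big).
\]
\end{Theorem}

\begin{proof}
Integrate \eqref{eq:energy} in time and apply Lemmas~\ref{lem:velocity} and \ref{lem:normal}. For $0<\alpha\le1$,
\[
Y\lesssim\cI_G^2+\cI_GY^{1/2}+\cB_G\big(Y^{1/2}+\alpha^{-1/4}\cI_G+\alpha^{-1/2}\cB_G+\alpha^{k-1}K\big).
\]
Hence $Y\lesssim\cI_G^2+\alpha^{-1/2}\cB_G^2+\alpha^{k-1}K\cB_G$. We have $\cB_G\le C_1K$ for a constant $C_1$. If $\cB_G>0$, take $\alpha=(\cB_G/(C_1K))^{2/(2k-1)}$. The last two terms are then both of order $K^{2-p}\cB_G^{\,p}$. If $\cB_G=0$ they vanish. Finally, $\hat u_t=\hat v+R_{int1}$ gives $\|\hat u(t)\|_{L^2(D)}^2\lesssim\cI_G^2+Y$.
\end{proof}

\begin{Remark}\label{rem:flaw}
Theorem 3.4 of \cite{QZHD}, in the version of March 2023, asserts that $\cE^2\le Te^{2T}(\cI_G^2+\cB_G^2)$. Its proof uses the product of the two jumps in place of the boundary term in \eqref{eq:energy}. The assertion fails for $d\ge2$. Lemma~\ref{lem:bdry} gives smooth errors with $\cI_G=0$, $\cB_G\lesssim\eta$ and $\cE^2\gtrsim\eta^p$ as $\eta\to0$, and by density the inequality is violated by networks as well. The exponent $2$ in \cite[Theorem 3.6]{QZHD} is likewise excluded by Theorem~\ref{thm:lower}.
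\end{Remark}

\begin{Theorem}\label{thm:waveT}
Let $k\ge3$ and $p=2-\frac1{2k-1}$. For the wave equation \eqref{eq:wave},
\[
\max_{[0,T]}E\le C\big(\cI_T^2+K^{2-p}\cB_T^{\,p}+K^2\cR_p\big).
\]
\end{Theorem}

\begin{proof}
Since $\mathcal G=0$, \eqref{eq:GT} holds for $\cI_G$. Insert it into Theorem~\ref{thm:waveG}.
\end{proof}

\section{Physics-Informed Neural Networks for Approximating the Sine-Gordon Equation}\label{sec:sg}

\subsection{Sine-Gordon Equation}

On a bounded Lipschitz domain we consider
\begin{equation}\label{eq:sg}
u_t-v=0,\qquad\varepsilon^2v_t-a^2\Delta u+\varepsilon_1^2u+g(u)=f,\qquad u=u_d\ \text{ on }\Omega_*,
\end{equation}
where $\varepsilon,a>0$, $\varepsilon_1\ge0$, and $g$ is globally Lipschitz. This is \eqref{eq:generic} with $\rho=\varepsilon^2$ and $\mathcal G(u)=\varepsilon_1^2u+g(u)$.

\subsection{Physics-Informed Neural Networks}

The boundary condition is imposed on the velocity, through $R_{sb}=v_\theta-\partial_tu_d$. Thus $\cB_G=\|\hat v\|_{L^2(\Omega_*)}$. The training loss of \cite{QZHD} is $\cI_T^2+\cB_T$.

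\subsection{Error Analysis}

The energy flux through the boundary is $a^2R_{sb}\nabla\hat u\cdot\bm n$. Bounding $\nabla\hat u$ by its maximum gives the first power of $\cB_G$. However, a gradient that is bounded in $C^{k-1}$ and large on the boundary remains large in a layer, where it carries energy. This gives the following two estimates, which are proved in Section~\ref{app:sg}.

\begin{Theorem}\label{thm:sgG}
Let $k\ge2$ and $p=2-\frac1k$. For the Sine-Gordon equation \eqref{eq:sg},
\[
\max_{[0,T]}E\le C\big(\cI_G^2+K^{2-p}\cB_G^{\,p}\big).
\]
\end{Theorem}

\begin{Theorem}\label{thm:sgT}
Let $k\ge3$ and $p=2-\frac1k$. For the Sine-Gordon equation \eqref{eq:sg},
\[
\max_{[0,T]}E\le C\big(\cI_T^2+K^{2-p}\cB_T^{\,p}+K^2\cR_p\big).
\]
The constant depends on $g$ only through its Lipschitz constant.
\end{Theorem}

\section{Physics-Informed Neural Networks for Approximating the Linear Elastodynamic Equation}\label{sec:el}

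\subsection{Linear Elastodynamic Equation}

Let the boundary of the bounded Lipschitz domain $D$ be the disjoint union of measurable sets $\Gamma_D$ and $\Gamma_N$. With the elastic stress $\sigma$, the problem is
\begin{equation}\label{eq:el}
u_t-v=0,\qquad\rho v_t-\nabla\cdot\sigma(u)=f,\qquad u=u_d\ \text{ on }\Gamma_D,\qquad\sigma(u)\bm n=\phi\ \text{ on }\Gamma_N.
\end{equation}
The pressure and shear speeds are $c_P=\sqrt{(\lambda+2\mu)/\rho}$ and $c_S=\sqrt{\mu/\rho}$.

\subsection{Physics-Informed Neural Networks}

The boundary residuals are $R_{sb1}=v_\theta-\partial_tu_d$ on $\Gamma_D$ and $R_{sb2}=\sigma(u_\theta)\bm n-\phi$ on $\Gamma_N$. Thus
\begin{equation}\label{eq:BGel}
\cB_G^2=\|\hat v\|_{L^2(\Gamma_D\times(0,T))}^2+\|\sigma(\hat u)\bm n\|_{L^2(\Gamma_N\times(0,T))}^2.
\end{equation}
The training loss of \cite{QZHD} is comparable to $\cI_T^2+\cB_T$.

\subsection{Error Analysis}

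The next two theorems are proved in Section~\ref{app:el}. The first also removes the factor $\exp((2+2\mu+\lambda)T)$ from \cite[Theorem 5.4]{QZHD}.

\begin{Theorem}\label{thm:elG}
Let $k\ge2$ and $p=2-\frac1k$. For the elastodynamic equation \eqref{eq:el},
\[
\max_{[0,T]}E\le C(1+T)^3\big(\cI_G^2+K^{2-p}\cB_G^{\,p}\big),
\]
with $C$ independent of $T$.
\end{Theorem}

\begin{Theorem}\label{thm:elT}
Let $k\ge3$ and $p=2-\frac1k$. For the elastodynamic equation \eqref{eq:el},
\[
\max_{[0,T]}E\le C\big(\cI_T^2+K^{2-p}\cB_T^{\,p}+K^2\cR_p\big).
\]
\end{Theorem}

\section{Extremal Examples}\label{sec:ex}

In this section $D=(0,1)^d$. The three quadratures are midpoint rules with $1/h_{int}$, $1/h_{tb}$ and $1/h_{sb}$ equal subintervals in each coordinate. We consider the following linear problems.
\begin{itemize}
\item[(W)] The wave equation \eqref{eq:wave}.
\item[(S)] The equation \eqref{eq:sg} with $\mathcal G(u)=m_0u$, $m_0\ge0$.
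\item[(E)] The equation \eqref{eq:el}, where $\Gamma_D$ and $\Gamma_N$ are unions of faces and $c_PT<\frac12$.
\end{itemize}
The nonlinear case is discussed in Remark~\ref{rem:nonlinear}. Put $\nu=\frac12$ for (W) and $\nu=0$ for (S) and (E), so that in all cases
\begin{equation}\label{eq:pnu}
p=2-\frac{1-\nu}{k-\nu}.
\end{equation}

\begin{Theorem}\label{thm:lower}
Let $k\ge3$, and let $u\in C^k(\overline\Omega)$ be any solution of {\rm(W)}, {\rm(S)} or {\rm(E)}. For all $K_0>0$, all $\delta_1,\delta_2\in[0,K_0]$ and all three mesh sizes,
\begin{equation}\label{eq:exact}
\sup\big\{\cE(\theta)^2:\ (u_\theta,v_\theta)\in\mathcal N,\ K\le K_0,\ \cI_T\le\delta_1,\ \cB_T\le\delta_2\big\}\asymp\delta_1^2+K_0^{2-p}\delta_2^{\,p}+K_0^2\cR_p.
\end{equation}
\end{Theorem}

In case (E), the two boundary terms are attained with a residual on a single face, which may be chosen in either $\Gamma_D$ or $\Gamma_N$. The condition $c_PT<\frac12$ is used only for the term containing $h_{tb}$.

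For each of the five terms we construct a smooth error $(\hat u,\hat v)=(U,U_t)$. Then $R_{int1}=0$ and
\[
R_{int2}=\cL U:=\rho U_{tt}-\nabla\cdot\sigma(U)+m_0U,
\]
with $m_0=0$ in (W) and (E). Let $c_*$ be the largest wave speed of $\cL$. We fix a sufficiently large odd integer $J$, and use the following observation:
\begin{equation}\label{eq:alias}
\text{if }\omega=\frac{2\pi J}{hT},\text{ then }1+\cos\omega t=\sin\omega t=0\text{ at all midpoints }t=(n+\tfrac12)hT.
\end{equation}
Thus $\omega\asymp1/h$, and $\omega$ exceeds any prescribed constant, even on coarse meshes.

\subsection{Interior and Initial Residuals}\label{sec:easy}

Fix a nonzero $\psi\in C_c^\infty(\Omega)$. For $\delta_1\le1$ the field $U=\delta_1\psi$ has $K\lesssim1$, $\cI_T\lesssim\delta_1$, $\cB_T=0$ and $\cE\gtrsim\delta_1$.

Next take $\omega$ from \eqref{eq:alias} with $h=h_{int}$, and let
\[
U=\omega^{2-k}\Big(\psi-\frac{1+\cos\omega t}{\rho\,\omega^2}\,\cL\psi\Big).
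\]
At the midpoint times, $\omega^{-2}(1+\cos\omega t)$ and its first derivative vanish, and its second derivative equals one. Hence $\cL U=0$ there, and $\cI_T=\cB_T=0$. Moreover $K\lesssim1$, and $\cE\gtrsim\omega^{2-k}\asymp h_{int}^{k-2}$ since $\omega$ is large.

For the initial points take $\omega=2\pi J/h_{tb}$ and a nonzero $\varphi\in C_c^\infty(D)$. Solve $\cL U=0$ in $\R^d$ with
\[
U(\cdot,0)=0,\qquad U_t(\cdot,0)=\omega^{1-k}(1+\cos\omega x_1)\varphi.
\]
The initial residuals vanish at the midpoints. The solution operator is the Fourier multiplier $A^{-1/2}\sin(tA^{1/2})$, where $A(\xi)$ is symmetric with eigenvalues between $|\xi|^2/C$ and $C(1+|\xi|^2)$. For $t\le T$, its $j$th time derivative is $O((1+|\xi|)^{j-1})$. Fourier inversion therefore gives $\|U\|_{C^k}\lesssim1$.

It remains to make the boundary residuals vanish. In case (E), choose $\varphi$ supported within distance $\frac12-c_PT$ of the center of $D$. Then $U$ does not reach $\partial D$. In case (W), replace $U$ by the sum of its integer translates, and in case (S) by the sum of its iterated odd reflections in the faces. A bounded number of these terms meet $\overline\Omega$. In all cases $K\lesssim1$ and $\cI_T=\cB_T=0$. Conservation of energy gives $\cE\gtrsim\omega^{1-k}\asymp h_{tb}^{k-1}$.

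\subsection{Glancing, Evanescent and Rayleigh Waves}

Write $x=(x',y)$ and consider the half-space $y>0$. By the \emph{datum} of a field $U$ we mean one of the following traces on $y=0$:
\begin{itemize}
\item $\sigma(U)\bm n$, for (W) and for a traction face in (E) (the Neumann case);
\item $U_t$, for (S) and for a Dirichlet face in (E) (the Dirichlet case).
\end{itemize}
For $\zeta=(\tau,\xi)\in\R\times\R^{d-1}$ put
\[
s=1+i\tau,\qquad\Lambda=|s|+|\xi|,\qquad\|w\|_\Lambda^2=\int_0^\infty\big(\Lambda^2|w|^2+|w'|^2\big)\dd y.
\]
Every $w\in H^1(0,\infty)$ satisfies
\begin{equation}\label{eq:agmon}
\Lambda\sup_y|w|^2\le\|w\|_\Lambda^2.
\end{equation}

\begin{Lemma}\label{lem:profile}
There are $c\ge0$, $\gamma>0$ and a nonzero complex scalar or vector $b$ with the following properties. For every $\zeta$ there is a unique $w=w_\zeta\in H^1(0,\infty)$ such that $U=e^{st+i\xi\cdot x'}w(y)$ solves $\cL U=0$ with datum $be^{st+i\xi\cdot x'}$. It depends continuously on $\zeta$, and for $j\ge0$:
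\begin{itemize}
\item[\rm(a)] $\|w^{(j)}\|_\Lambda\le C_j\Lambda^{j+1/2}$ and $\sup_y|w^{(j)}|\le C_j\Lambda^{j-\nu}$;
\item[\rm(b)] $\sup_y|w^{(j)}|\le C_j\Lambda^{j-1}$ if $|\xi|\le\gamma|s|$;
\item[\rm(c)] $\|w\|_\Lambda^2\gtrsim\ell^{1-\nu}$ if $\ell\ge2$ and $|\zeta-\ell(c,e_1)|\le1$.
\end{itemize}
\end{Lemma}

\begin{proof}
\emph{Step 1: coercivity.} Let $\nabla_\xi=(i\xi,\partial_y)$, and let $\sigma_\xi$ be $\sigma$ with $\nabla_\xi$ in place of $\nabla$. Define
\[
\mathfrak a_{s,\xi}(w,z)=\int_0^\infty\big((\rho s^2+m_0)w\cdot\bar z+\sigma_\xi(w):\overline{\nabla_\xi z}\big)\dd y.
\]
Then $|\mathfrak a_{s,\xi}(w,z)|\lesssim\|w\|_\Lambda\|z\|_\Lambda$, and since $\re s=1$,
\begin{equation}\label{eq:coercive}
\re\big(\bar s\,\mathfrak a_{s,\xi}(w,w)\big)=\int_0^\infty\big((\rho|s|^2+m_0)|w|^2+\sigma_\xi(w):\overline{\nabla_\xi w}\big)\dd y\asymp\|w\|_\Lambda^2.
\end{equation}
In the elastic case this uses Korn's inequality, which we verify. It is clear for $\xi=0$. Otherwise rotation and scaling reduce it to $\xi=e_1$. The strain then controls the $L^2$ norms of $w_1$, $w_d'$ and $w_1'+iw_d$, and of $w_j$ and $w_j'$ for $1<j<d$. Take $\varphi\in C_c^\infty(0,1)$ with integral one, and write $\varphi\star w=\int\varphi(z)w(\cdot+z)\dd z$. Then
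\[
\|w_d-\varphi\star w_d\|_{L^2}\lesssim\|w_d'\|_{L^2},\qquad i\,\varphi\star w_d=\varphi\star(w_1'+iw_d)+\varphi'\star w_1.
\]
This controls $w_d$, and hence $w_1'$.

\emph{Step 2: existence and a general bound.} Fix any $b$. In the Neumann case we must solve $\mathfrak a_{s,\xi}(w,z)=b\cdot\overline{z(0)}$ for all $z\in H^1$. In the Dirichlet case we need $w(0)=b/s$ and $\mathfrak a_{s,\xi}(w,z)=0$ for all $z\in H_0^1$. The Lax--Milgram lemma gives existence, uniqueness and continuity in $\zeta$.

In the Neumann case take $z=w$ and use \eqref{eq:agmon}. In the Dirichlet case use $\mathfrak a_{s,\xi}(w,w)=\mathfrak a_{s,\xi}(w,e^{-\Lambda y}b/s)$. Either way, \eqref{eq:coercive} yields $\|w\|_\Lambda\lesssim\Lambda^{1/2}$. The differential equation has the form $w''=B_1w'+B_0w$, with coefficients independent of $y$ and of sizes $O(\Lambda)$ and $O(\Lambda^2)$. Hence $\|w^{(j)}\|_\Lambda\le C_j\Lambda^j\|w\|_\Lambda$. With \eqref{eq:agmon}, this proves the first bound in (a), and the second when $\nu=0$.

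All square roots below are taken with positive real part.

\emph{Step 3: the wave equation.} Take $b=c=1$. Then $w=e^{-\kappa y}/\kappa$ with $\kappa^2=s^2+|\xi|^2$. By \eqref{eq:symbol}, $\Lambda^{1/2}\lesssim|\kappa|\le\Lambda$, which gives (a). If $|\xi|\le|s|/2$, then $|\kappa|\asymp\Lambda$, which gives (b). In the situation of (c), \eqref{eq:symbol} gives $|\kappa|\lesssim\ell^{1/2}$. So $\|w\|_\Lambda^2\ge\Lambda^2/(2|\kappa|^3)\gtrsim\ell^{1/2}$.

\emph{Step 4: proof of {\rm(b)} in the other cases.} For (S), $w=e^{-\kappa y}b/s$ with $|\kappa|\lesssim\Lambda$, and (b) is immediate. For (E), the pressure and shear modes give the solutions
\begin{equation}\label{eq:modes}
w=A\Big(-\frac{i\xi}{\kappa_P},1\Big)e^{-\kappa_Py}+\Big(B,\frac{i\xi\cdot B}{\kappa_S}\Big)e^{-\kappa_Sy},\qquad\kappa_{P,S}^2=\frac{s^2}{c_{P,S}^2}+|\xi|^2,
\end{equation}
with $A\in\mathbb C$ and $B\in\mathbb C^{d-1}$. The numbers $\kappa_{P,S}^2$ never lie in $(-\infty,0]$. So continuity from $\xi=0$ gives $\kappa_{P,S}=(s/c_{P,S})(1+O(\gamma^2))$ when $|\xi|\le\gamma|s|$. The map from $(B,A)$ to $s^{-1}$ times the datum is therefore within $O(\gamma)$ of a fixed invertible matrix. This matrix is the identity in the Dirichlet case, and ${\rm diag}(\rho c_S,\dots,\rho c_S,\rho c_P)$ in the Neumann case. For small $\gamma$, $w_\zeta$ thus has the form \eqref{eq:modes} with $|A|+|B|\lesssim1/|s|$. This gives (b).

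\emph{Step 5: proof of {\rm(c)} in the Dirichlet case.} Take $c=0$ and any $b\ne0$. Then $|s|\le\sqrt2$, and \eqref{eq:agmon} gives $\|w\|_\Lambda^2\ge\Lambda|b/s|^2\gtrsim\ell$.

\emph{Step 6: proof of {\rm(c)} for a traction face.} In \eqref{eq:modes} put $s=ic$ with $0<c<c_S$, $\xi=e_1$ and $B=\beta e_1$. The traction vanishes exactly when
\[
2iA=(1+\kappa_S^2)\beta/\kappa_S,\qquad(1+\kappa_S^2)A/\kappa_P=-2i\beta.
\]
There is a nonzero solution if $4\kappa_P\kappa_S-(1+\kappa_S^2)^2=0$. The left side equals $2c^2(c_S^{-2}-c_P^{-2})+O(c^4)>0$ for small $c$, and $-1$ at $c=c_S$. We take for $c$ a root, the Rayleigh speed, and call the resulting profile $z_1$. Put $b=z_1(0)$. This vector is nonzero, since a solution with zero value and zero traction vanishes identically.

Let $z(y)=z_1(\ell y)$. The form $\mathfrak a_{ic\ell,\ell e_1}$ is Hermitian and $z$ lies in its kernel. For $\zeta$ as in (c), we have $\Lambda\asymp\ell$, $\|z\|_\Lambda\asymp\ell^{1/2}$ and $|s-ic\ell|+|\xi-\ell e_1|\le3$. Therefore
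\[
|b|^2=\mathfrak a_{s,\xi}(w,z)-\mathfrak a_{ic\ell,\ell e_1}(w,z)\lesssim\ell^{-1}\|w\|_\Lambda\|z\|_\Lambda\lesssim\ell^{-1/2}\|w\|_\Lambda,
\]
which is (c).
\end{proof}

\subsection{Boundary Residuals}

By (c), a datum oscillating at the frequency $\ell(c,e_1)$ is amplified. We hide such a datum from the quadrature points by adding two copies with much higher time frequency. By (b), the copies cost one derivative less in $C^k$.

\begin{Lemma}\label{lem:bdry}
For every sufficiently small $\eta>0$ there is a real $U\in C^\infty(\overline\Omega)$ whose interior and initial residuals vanish identically, whose boundary residuals are $O(\eta)$ pointwise, and for which
\[
K\lesssim1,\qquad\|U\|_{L^\infty}\lesssim\eta,\qquad\cE^2\gtrsim\eta^p.
\]
If $\eta=\omega^{1-k}$, with $\omega$ given by \eqref{eq:alias} for $h=h_{sb}$, then $U$ can be chosen so that in addition $\cB_T=0$.
\end{Lemma}

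\begin{proof}
Let the chosen face be $y=0$, with center $x_0$. Fix $0<t_0<t_1<T$ with $c_*(T-t_0)<\frac18$. Fix a nonzero smooth $\chi\ge0$ with compact support in $\{|x'-x_0'|<\frac18\}\times(t_0,t_1)$. Define $\ell$ by $\eta=\ell^{\nu-k}$, and put
\[
r(x',t)=\eta\,\chi(x',t)\,e^{i\ell(ct+x_1)}(1+\iota\cos\omega t).
\]
Here $\iota=0$ for the first assertion and $\iota=1$ for the second. In the second case $r$ vanishes at all boundary points, and $\ell=\omega^{(k-1)/(k-\nu)}=o(\omega)$.

Let $\Psi$ be the Fourier transform of $e^{-t}\chi$. It is a Schwartz function with $\Psi(0)>0$. With $\zeta_n=(c\ell+n\omega,\ell e_1)$, the Fourier transform of $e^{-t}r$ is
\[
\tilde r(\zeta)=\eta\Big(\Psi(\zeta-\zeta_0)+\frac\iota2\Psi(\zeta-\zeta_1)+\frac\iota2\Psi(\zeta-\zeta_{-1})\Big).
\]
Define
\[
U(x',y,t)=(2\pi)^{-d}\int_{\R^d}e^{st+i\xi\cdot x'}\,\tilde r(\zeta)\,w_\zeta(y)\dd\zeta.
\]
By Lemma~\ref{lem:profile}(a), $U$ is smooth up to $y=0$, and $e^{-t}U$ is square integrable with all its derivatives. It solves $\cL U=0$ for all $t\in\R$, with datum $rb$.

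\emph{Support.} The energy
\[
H(t)=\int_{y>0}\big(\rho|U_t|^2+m_0|U|^2+\sigma(U):\overline{\nabla U}\big)\dd x
\]
is constant for $t\le t_0$ and for $t\ge t_1$, because the datum vanishes there. Since $e^{-2t}H$ is integrable, $H=0$ for $t\le t_0$. Thus $U$ is independent of time for $t\le t_0$, and it vanishes there because $e^{-t}U\in L^2$. The boundary flux is zero outside the support of $r$. So the local energy inequality on backward cones of speed $c_*$ shows that $U=0$ for $t\le T$ and $|x-x_0|\ge\frac14$. In particular, $U$ has no initial residual and no residual on the other faces.

\emph{Size.} Lemma~\ref{lem:profile}(a) gives $\|U\|_{L^\infty(\Omega)}\lesssim\eta$. It also shows that the term centered at $\zeta_0$ contributes $O(\eta\ell^{k-\nu})=O(1)$ to $\|U\|_{C^k(\overline\Omega)}$. Now let $\iota=1$. Since $\ell=o(\omega)$ and $\omega$ is large, the balls of radius $\gamma'\omega$ about $\zeta_{\pm1}$ lie in the region $|\xi|\le\gamma|s|$ for a fixed small $\gamma'>0$. For the terms centered at $\zeta_{\pm1}$ we use (b) on these balls, and (a) with the decay of $\Psi$ outside them. They contribute $O(\eta\omega^{k-1})=O(1)$.

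\emph{Energy.} On a small fixed ball about $\zeta_0$ we have $|\tilde r|\gtrsim\eta$. Since $H$ is constant after $t_1<T$, Plancherel's theorem, \eqref{eq:coercive}, Lemma~\ref{lem:profile}(c) and \eqref{eq:pnu} give
\[
\int_0^TH\dd t\gtrsim\int_\R e^{-2t}H\dd t\asymp\int_{\R^d}|\tilde r|^2\|w_\zeta\|_\Lambda^2\dd\zeta\gtrsim\eta^2\ell^{1-\nu}=\eta^p.
\]
The real or the imaginary part of $U$ carries at least half of this energy. Since $E\gtrsim H$, that part proves the lemma for (S) and (E).

For (W) we use its symmetrization $U(x',y,t)+U(x',1-y,t)$. The two terms have disjoint supports. All jumps vanish except that of $\partial_yU$ across the faces $y=0,1$, which is at most $2|r|$ in absolute value.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The upper bound is contained in Theorems~\ref{thm:waveT}, \ref{thm:sgT} and \ref{thm:elT}. For the lower bound it suffices to attain each nonzero term on the right of \eqref{eq:exact}.

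Suppose first that $K_0=1$. Section~\ref{sec:easy} provides errors for the terms $\delta_1^2$, $h_{int}^{2(k-2)}$ and $h_{tb}^{2(k-1)}$. Lemma~\ref{lem:bdry} provides errors for $\delta_2^{\,p}$, with $\eta$ a small multiple of $\delta_2$, and for $h_{sb}^{p(k-1)}$. After multiplication by a small constant, each satisfies $K\le\frac12$, $\cI_T\le\delta_1$ and $\cB_T\le\delta_2$. By linearity, scaling gives the corresponding errors for general $K_0$.

By Lemma~\ref{lem:net}, there are networks arbitrarily close to $(u+U,u_t+U_t)$ in $C^k\times C^{k-1}$ that have exactly the same residuals at all quadrature points. They are admissible in \eqref{eq:exact}, and their total errors tend to that of $U$.
\end{proof}

\begin{Remark}\label{rem:nonlinear}
No term of Theorem~\ref{thm:sgT} can be improved for $g(u)=\sin u$ either. Take zero data and use the five examples above with $m_0=\varepsilon_1^2+1$ and $K_0=1$. Each satisfies $\|U\|_{L^\infty}\lesssim\cE$. The nonlinearity adds only $\sin U-U=O(\cE^3)$ to $R_{int2}$. Let the parameter of one term tend to zero, and refine the remaining meshes fast enough. Then $\cE^2$ is of the order of that term, and the other four terms are of smaller order.
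\end{Remark}

\subsection{Consequences for the Loss Function}

\begin{Corollary}\label{cor:weight}
Let $W_{sb}=h_{sb}^{-(2-p)(k-1)}$. Under the hypotheses of Theorem~\ref{thm:waveT}, \ref{thm:sgT} or \ref{thm:elT},
\begin{equation}\label{eq:weighted}
\max_{[0,T]}E\le C\big(\cI_T^2+W_{sb}\cB_T^2+K^2\cR_p\big).
\end{equation}
Conversely, in the setting of Theorem~\ref{thm:lower}, suppose that \eqref{eq:weighted} holds for all networks and meshes with a coefficient $W(h_{sb})\ge0$ in place of $W_{sb}$. Then $W(h_{sb})\gtrsim W_{sb}$ as $h_{sb}\to0$.
\end{Corollary}

\begin{proof}
Young's inequality gives
\[
K^{2-p}\cB_T^{\,p}\le W_{sb}\cB_T^2+K^2W_{sb}^{-p/(2-p)}=W_{sb}\cB_T^2+K^2h_{sb}^{p(k-1)},
\]
which proves \eqref{eq:weighted}. For the converse, apply Theorem~\ref{thm:lower} with $K_0=1$, $\delta_1=0$ and $\delta_2=Ah_{sb}^{k-1}\le1$, and let $h_{int},h_{tb}\to0$. This gives
\[
A^ph_{sb}^{p(k-1)}\lesssim W(h_{sb})A^2h_{sb}^{2(k-1)}+h_{sb}^{p(k-1)}.
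\]
For a large fixed $A$ the last term is absorbed on the left.
\end{proof}

\begin{Corollary}\label{cor:recovery}
In case {\rm(E)}, let $k\ge3$, and regard every $u$ with $\|u\|_{C^k}\le K_0$ as the solution for its own data.
\begin{itemize}
\item[\rm(i)] For each such $u$ there are networks with zero training loss and $\|u_\theta\|_{C^k}+\|v_\theta\|_{C^{k-1}}\le3K_0$. All of them satisfy $\cE^2\lesssim K_0^2\cR_p$.
\item[\rm(ii)] Every deterministic method that uses only the data values entering the training loss has $\cE^2\gtrsim K_0^2\cR_p$ for some such $u$.
\end{itemize}
\end{Corollary}

\begin{proof}
Part (i) follows from Lemma~\ref{lem:net} and Theorem~\ref{thm:elT}. For (ii), take the example $U$ for the largest term of $\cR_p$, multiplied by a small constant times $K_0$. All sampled data of $U$ and of $-U$ vanish. The method returns the same output for both, and by the triangle inequality its error is at least the norm of $U$ for one of them.
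\end{proof}

\section{Concluding Remarks}\label{sec:end}

We have found the best possible exponents in the PINN error bounds of \cite{QZHD} for the wave, Sine-Gordon and linear elastodynamic equations in dimension $d\ge2$. The optimal power of the boundary residual lies strictly between $1$ and $2$, and tends to $2$ as the smoothness increases. It is determined by glancing waves for periodic conditions, by evanescent waves for Dirichlet conditions, and by Rayleigh waves for traction conditions. The same waves determine the rate in the number of boundary points and the size of the boundary penalty coefficient.

The bounds contain the $C^k$ norm of the error, and \eqref{eq:exact} shows that this dependence cannot be removed. The lower bounds concern midpoint rules on a cube and networks of unrestricted width. They do not exclude better rates for other point sets, and they do not describe which network a particular optimizer selects. For elastodynamics over long times, we have not shown that the term containing $h_{tb}$ is attained.

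\section{Appendix: Auxiliary Results and Proofs of the Theorems from Sections~\ref{sec:sg} and \ref{sec:el}}\label{sec:app}

\subsection{Some Auxiliary Results}

The first lemma is a standard interpolation inequality for traces.

\begin{Lemma}\label{lem:trace}
Let $m\ge1$, $w\in C^m(\overline D)$ and $0<\alpha\le1$. Then
\[
\|w\|_{L^2(\partial D)}\lesssim\alpha^{-1/2}\|w\|_{L^2(D)}+\alpha^m\|w\|_{C^m},\qquad\|w\|_{L^2(\partial D)}\lesssim\|w\|_{L^2(D)}^{\frac{2m}{2m+1}}\|w\|_{C^m}^{\frac1{2m+1}}.
\]
\end{Lemma}

\begin{proof}
Cover $\partial D$ by finitely many Lipschitz graphs $\Gamma$. Each has a graph direction $e$ and a $y_0>0$ with $\Gamma+(0,y_0)e\subset D$. Take $\varphi\in C_c^\infty(0,y_0)$ with integral one and vanishing moments of orders $1,\dots,m$. For $x\in\Gamma$, Taylor's formula gives
\[
w(x)=\int\varphi(y)w(x+\alpha ye)\dd y+O(\alpha^m\|w\|_{C^m}).
\]
The square of the integral is at most $C\alpha^{-1}\int_0^{y_0}|w(x+ye)|^2\dd y$. Integration over $\Gamma$ proves the first inequality. For the second, with $w\neq0$, choose $\alpha^{m+1/2}=\|w\|_{L^2(D)}/(|D|^{1/2}\|w\|_{C^m})$.
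\end{proof}

\begin{Lemma}\label{lem:sample}
Let $m\ge1$, and let $[0,1]^n$ be divided into closed cubic cells $\Delta$ of side $h$. There is an integer $N_0=N_0(m,n)$ such that, for every cube $Q$ made of $N_0^n$ cells and every real $R\in C^m([0,1]^n)$,
\begin{equation}\label{eq:block}
\max_Q|R|\le2\max_{\Delta\subset Q}\min_\Delta|R|+Ch^m\|R\|_{C^m}.
\end{equation}
Consequently \eqref{eq:sample} holds.
\end{Lemma}

\begin{proof}
Let $\Pi$ be a polynomial of degree less than $m$. By equivalence of norms and scaling, its oscillation on a cell is at most $C_{m,n}N_0^{-1}\max_Q|\Pi|$. Take $N_0\ge2C_{m,n}$. Then $|\Pi|\ge\frac12\max_Q|\Pi|$ throughout a cell containing a maximum point. Apply this to a Taylor polynomial of $R$, which is within $Ch^m\|R\|_{C^m}$ of $R$ on $Q$. This proves \eqref{eq:block}.

If $N_0h>1$, then \eqref{eq:sample} is trivial. Otherwise cover each reference cube by such blocks $Q$, with each cell in at most $2^n$ of them. Apply \eqref{eq:block} to each component of the pulled-back function, square, multiply by $|Q|$ and sum. Since $c_0\sum_\Delta h^n\min_\Delta|R|^2\le\mathcal Q(|R|^2)$, we obtain \eqref{eq:sample}.
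\end{proof}

\begin{Lemma}\label{lem:net}
Let $D=(0,1)^d$. Every pair in $\mathcal X=C^k(\overline\Omega)\times C^{k-1}(\overline\Omega)$ is a limit in $\mathcal X$ of networks in $\mathcal N$ that have the same residuals as the pair at all quadrature points.
\end{Lemma}

\begin{proof}
By \cite[Theorem 5.1]{DLM}, every smooth function on a box is a $W^{k,\infty}$ limit of $\tanh$ networks with two hidden layers. So $\mathcal N$ is a dense subspace of $\mathcal X$. We now use the classical argument for simultaneous approximation and interpolation \cite{Yam}. Let $\mathcal J$ map a pair to its derivatives at the quadrature points, up to order two for the first component and order one for the second. These values determine all terms of the training loss. The subspace $\mathcal J(\mathcal N)$ is dense in the finite-dimensional space $\mathcal J(\mathcal X)$, hence equal to it. So $\mathcal J$ has a linear right inverse $\mathcal J^{-}:\mathcal J(\mathcal X)\to\mathcal N$. If $z_n\in\mathcal N$ and $z_n\to z$, then $z_n+\mathcal J^{-}\mathcal J(z-z_n)$ is the required sequence.
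\end{proof}

\begin{Lemma}\label{lem:energy}
Let $\sigma$ be the scalar or the elastic stress, let $\cB_G$ be given by \eqref{eq:BGel}, and put $P=\rho\hat v_t-\nabla\cdot\sigma(\hat u)$. For $0\le t\le T$,
\[
\max_{[0,t]}E\le C(1+T)^3\Big(\cI_0^2+K^{1/k}\cB_G^{2-1/k}+\int_0^t\|P\|_{L^2(D)}^2\Big),
\]
with $C$ independent of $T$.
\end{Lemma}

\begin{proof}
Let $e(t)^2=\int_D(\rho|\hat v|^2+\sigma(\hat u):\nabla\hat u)$. Since $\hat u_t=\hat v+R_{int1}$, the divergence theorem gives
\[
\frac12\frac{\rm d}{{\rm d}t}e^2=\int_D\big(P\cdot\hat v+\sigma(\hat u):\nabla R_{int1}\big)+\int_{\partial D}\sigma(\hat u)\bm n\cdot\hat v.
\]
The first integral is at most $Ce\beta$, where $\beta(t)=\|P\|_{L^2(D)}+\|\mathsf DR_{int1}\|_{L^2(D)}$. In the elastic case this uses the symmetry of $\sigma$.

Put $\delta(t)=\|\hat v\|_{L^2(\Gamma_D)}+\|\sigma(\hat u)\bm n\|_{L^2(\Gamma_N)}$ and $\vartheta=\frac{2k-2}{2k-1}$. Lemma~\ref{lem:trace} with $m=k-1$ gives
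\[
\|\hat v\|_{L^2(\partial D)}+\|\sigma(\hat u)\|_{L^2(\partial D)}\le Ce^\vartheta K^{1-\vartheta}.
\]
On each of $\Gamma_D$ and $\Gamma_N$, one factor of the boundary integrand is a residual. So the boundary integral is at most $C\delta e^\vartheta K^{1-\vartheta}$. With $S=\max_{[0,t]}e$, it follows that
\[
S^2\le e(0)^2+CS\int_0^t\beta+CS^\vartheta K^{1-\vartheta}\int_0^t\delta.
\]
We have $\frac2{2-\vartheta}=2-\frac1k$ and $\frac{2(1-\vartheta)}{2-\vartheta}=\frac1k$. Young's inequality therefore yields
\[
S^2\le C\Big(e(0)^2+\Big(\int_0^t\beta\Big)^2+K^{1/k}\Big(\int_0^t\delta\Big)^{2-1/k}\Big).
\]
The Cauchy--Schwarz inequality in time costs a factor of at most $1+T$. To conclude, note that on $[0,t]$
\[
\|\hat u\|_{L^2(D)}\le\|R_{tb1}\|_{L^2(D)}+T\rho^{-1/2}S+T^{1/2}\|R_{int1}\|_{L^2(\Omega)}.\qedhere
\]
\end{proof}

\subsection{Proof of the Theorems from Section~\ref{sec:sg}: Sine-Gordon Equation}\label{app:sg}

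We apply Lemma~\ref{lem:energy} with $\Gamma_N=\emptyset$, and write $Y(t)=\max_{[0,t]}E$. Since $P=R_{int2}-(\mathcal G(u_\theta)-\mathcal G(u))$, we have
\begin{equation}\label{eq:P}
|P|\le|R_{int2}|+C|\hat u|.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:sgG}]
Lemma~\ref{lem:energy} and \eqref{eq:P} give $Y(t)\lesssim\cI_G^2+K^{2-p}\cB_G^{\,p}+\int_0^tY$. Apply Gr\"onwall's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sgT}]
Write $h=h_{int}$. Since $E\lesssim K^2$, we may assume that $h$ is below any fixed threshold. The residual $R_{int2}$ need not be differentiable, but $P$ and $\hat u$ are $O(K)$ in $C^{k-2}$. On a block $Q$ of space-time cells, apply \eqref{eq:block} with $m=k-2$ to $P$, then use \eqref{eq:P}, and then apply \eqref{eq:block} to $\hat u$. This gives
\[
\max_Q|P|\lesssim\max_{\Delta\subset Q}\min_\Delta|R_{int2}|+\max_{\Delta\subset Q}\min_\Delta|\hat u|+Kh^{k-2}.
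\]
Hence
\[
\int_Q|P|^2\lesssim\sum_{\Delta\subset Q}h^{d+1}\min_\Delta|R_{int2}|^2+\int_Q|\hat u|^2+|Q|K^2h^{2(k-2)}.
\]
Sum over those blocks of the covering in Lemma~\ref{lem:sample} that meet $\overline D\times[0,t]$. They lie below the time $t+\tau_0$, where $\tau_0=N_0hT$. With Lemma~\ref{lem:energy} and \eqref{eq:GT} we obtain
\[
Y(t)\le C_1A+C_1\int_0^{\min\{T,\,t+\tau_0\}}Y,\qquad A=\cI_T^2+K^{2-p}\cB_T^{\,p}+K^2\cR_p.
\]
Put $Z=\max_{[0,T]}e^{-4C_1t}Y(t)$. Then $Z\le C_1A+\frac14e^{4C_1\tau_0}Z$. For small $h$ we have $e^{4C_1\tau_0}\le2$, so $Y(T)\le2C_1e^{4C_1T}A$.
\end{proof}

\subsection{Proof of the Theorems from Section~\ref{sec:el}: Linear Elastodynamic Equation}\label{app:el}

\begin{proof}[Proof of Theorems~\ref{thm:elG} and \ref{thm:elT}]
Here $\mathcal G=0$, so $P=R_{int2}$. Theorem~\ref{thm:elG} is Lemma~\ref{lem:energy} with $t=T$. Inserting \eqref{eq:GT}, which holds with $\cI_G$ in place of $\cI_0$, gives Theorem~\ref{thm:elT}.
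\end{proof}

\end{document}
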